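\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\title{Dependent Triplets and Optimal Generalization\\ for Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ examples contains about $n^3$ triplets. Because these are not independent, the usual generalization bounds for metric learning count them as only $n$ observations. We show that they can be worth $n^3$. For every log-concave distribution on $\R^d$, the number of examples needed to learn a Mahalanobis distance from relative comparisons with error $\epsilon$ is $\widetilde\Theta(d+(d^2/\epsilon)^{1/3})$, against $\widetilde\Theta(d^2/\epsilon)$ when the triplets are independent. Nothing is assumed about the norm, rank or conditioning of the target. The optimum is attained by an algorithm that tolerates bounded label noise and reads only $\widetilde O(d^2)$ selected triplets, which is also optimal. We further show that, on large enough samples, every metric that fits the training triplets generalizes at the rate $n^{-3}$, with improved bounds for sparse and low-rank solutions.
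\end{abstract}

\section{Introduction}

A common way to supervise metric learning is through relative comparisons: an expert is shown three examples $x,y,z$ and says which of $y$ and $z$ is closer to $x$ \cite{SJ}. The learner then fits a Mahalanobis distance, which has about $d^2/2$ parameters in dimension $d$. The triplets are formed from a pool of individual examples, so a small pool yields a very large number of constraints. These constraints overlap and are far from independent.

Bellet and Habrard \cite{BH} singled out this dependence as the main obstacle to a theory of metric learning. They assumed only that the underlying examples are IID, and extended algorithmic robustness \cite{XM} to pairs and triplets. Their bounds, like those based on stability \cite{JWZ} or Rademacher complexity \cite{CGY}, decrease at best as $n^{-1/2}$ in the number $n$ of examples. Finer analyses of $U$-statistics reach $n^{-1}$ up to logarithms \cite{CLV,PBC}. These are the rates expected from $O(n)$ independent tuples, and indeed $O(n)$ random tuples suffice to retain the rate $n^{-1/2}$ \cite{CCB}. The theory thus leaves open whether the remaining tuples carry substantial information. Bellet and Habrard also raised the question of learning from a carefully selected subset of the constraints, but their pseudo-robustness bound is small only when this subset contains most of them.

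In this paper, we answer both questions for comparisons generated by an unknown Mahalanobis distance, when the examples follow an unknown log-concave distribution. Up to logarithmic factors, error $\epsilon$ on new triplets requires, and can be reached with,
\[
d+(d^2/\epsilon)^{1/3}\ \text{ examples}\qquad\text{and}\qquad d^2\ \text{ labels}.
\]
Equivalently, once $n$ exceeds $d$ by a polylogarithmic factor, the optimal error is $\widetilde\Theta(d^2/n^3)$. This is the error obtained from $n^3$ independent triplets, so the dependence costs only logarithmic factors. In particular, $\widetilde O(d)$ examples already give error $1/d$, although there are of order $d^2$ parameters. The standard reduction to disjoint triplets needs about $d^3$ examples for the same error.

There are two difficulties. First, the informative triplets are those close to a tie, and they might all involve the same few examples. This does happen for some distributions, and we have to exclude it for all log-concave ones and all targets. Second, when $n<d^2$, the usual concentration bounds in $n$ cannot pay for a union bound over a class of dimension $d^2$. We instead fix a pool of pairs $(y,z)$ and process the points $x$ one at a time. Each of them supplies about $d^2/n$ nearly orthogonal constraints, provided that orthogonality is measured in a norm adapted to the pool.

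Section~\ref{prelim} sets up the problem. Section~\ref{main} proves the upper bounds and Section~\ref{nec} the matching lower bounds. Section~\ref{ex} applies the results to regularized and sparse formulations. Section~\ref{disc} compares them with related work and states their limitations, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

Let $d\ge2$ and let $\mu$ have a log-concave density on $\R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For two vectors, or two matrices, $|a\wedge b|=(\langle a,a\rangle\langle b,b\rangle-\langle a,b\rangle^2)^{1/2}$ is the area of the parallelogram they span.

A triplet consists of an \emph{anchor} $x$ and a \emph{pair} $e=(y,z)$, and we always put $u=y-z$. For a symmetric matrix $M$, let
\[
q_M(x,y,z)=(x-z)^TM(x-z)-(x-y)^TM(x-y)=\beta_M(e)+2\langle Mu,x\rangle,
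\]
where $\beta_M(e)=z^TMz-y^TMy$. The matrix $M$ predicts $+1$ if $q_M>0$ and $-1$ otherwise. For a fixed pair, the two predictions are separated by the \emph{bisector}, a hyperplane with normal $Mu$ at distance $|\beta_M(e)|/(2|Mu|)$ from the origin.

The target is an arbitrary positive semi-definite (PSD) matrix $M^*\neq0$. A \emph{mistake} of $M$ is a triplet on which $M$ and $M^*$ disagree, and $\err(M)$ is the probability of a mistake under $\mu^3$. The learner receives IID examples from $\mu$ and may request the labels of triplets of distinct examples. Each comparison has a single label, so that repeating a request is useless. Given the examples, labels are independent, and each differs from the prediction of $M^*$ with an unknown probability $\eta(x,y,z)\le(1-\kappa)/2$. This is Massart noise with parameter $\kappa\in(0,1]$, and $\kappa=1$ is the noise-free case.

A PSD matrix of norm $1$ is called \emph{normalized}. Two normalized matrices have a nonnegative inner product, hence $\|M-M'\|\le2|M\wedge M'|$.

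The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithmic factors are collected in a parameter $L\ge C_0\ln d$, where the absolute constant $C_0$ is chosen last, so that $L$ dominates all other constants. We give explicit powers of $L$ to make the proofs checkable and have not optimized them. The notations $\widetilde O$ and $\widetilde\Theta$ hide such powers.

\subsection{Log-concave Distributions}

The problem is invariant under affine changes of coordinates. We say that $\mu$ is \emph{nearly isotropic} if its mean has norm at most $10^{-3}$ and its covariance is within $10^{-3}$ of $I$ in operator norm. We use the following known results.

\begin{proposition}\label{facts}
Let $x\sim\mu$ be nearly isotropic and log-concave.
\begin{enumerate}
\item[(a)] \cite{LV} An orthogonal projection of $x$ to a line or a plane has density at most $C$ everywhere, and at least $c$ within distance $1/10$ of the origin. For convex $f$, the function $s\mapsto\Pr(f(x)\le s)$ is log-concave.
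\item[(b)] \cite{CW} If $p$ is a nonzero polynomial of degree $k\le4$ in any vector with a log-concave density, then $\Pr(|p|\le\theta(\E p^2)^{1/2})\le C\theta^{1/4}$ for $\theta>0$, and $\Pr(|p|>Cs^k\E|p|)\le e^{-s}$ for $s\ge1$.
\item[(c)] \cite{Kl} The Poincar\'e constant of $\mu$ is at most $C\ln d$. Hence $\mathrm{Var}(x^TAx)\le L\|A\|^2$ for symmetric $A$.
\item[(d)] \cite{Ru} For $m$ IID isotropic log-concave vectors with $L^4d\le m\le e^L$, the empirical second moment matrix is within $C/\sqrt L$ of $I$ in expected operator norm.
\end{enumerate}
\end{proposition}

By (b) and (c), for a fixed matrix $A$ (possibly a single row in the first case, symmetric in the second), each of the inequalities
\begin{equation}\label{tail}
|Ax|\le L^2\|A\|,\qquad |x^TAx-\E x^TAx|\le L^3\|A\|
\end{equation}
holds with probability at least $1-e^{-L}$. We also use the VC inequality \cite{Ve}: over a class of events of VC dimension $V$, frequencies in $m$ IID draws are uniformly within $C\sqrt{(V+L)/m}$ of probabilities, with probability at least $1-e^{-L}$. The usual measurability conditions on classes are understood.

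\section{Generalization from Dependent Triplets}\label{main}

We begin with four geometric lemmas, which are proved in Appendix~\ref{appgeo}. They assume that $\mu$ is nearly isotropic, and $x,y,z,w$ denote independent draws from $\mu$. The first one provides many pairs whose bisector crosses the center of the distribution, and whose near ties rarely involve a further example.

\begin{lemma}\label{good}
For every normalized $M$ there is a set of pairs $G(M)$ of probability at least $L^{-10}$ such that the following holds whenever $e^{-L/4}\le\tau\le1/L$. We have $\Pr(|q_M|\le\tau)\le L^2\tau$, and for every $(y,z)\in G(M)$:
\begin{enumerate}
\item[(i)] $|Mu|\ge L^{-8}$, and the bisector is within $1/100$ of the origin;
\item[(ii)] $\Pr_{x,w}\big(|q_M(x,y,z)|\le\tau,\ |q_M(x,y,w)|\le2\tau\big)\le L^{16}\tau^2$.
\end{enumerate}
\end{lemma}

Since $q_M(x,y,w)=q_M(x,y,z)-q_M(x,w,z)$, property (ii) also bounds the probability that $|q_M|\le\tau$ on both $(x,y,z)$ and $(x,w,z)$.

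The second lemma shows that a change of metric rotates almost all bisectors. A pair is \emph{degenerate} for $(M,M')$ if $|Mu\wedge M'u|<L^{-48}|M\wedge M'|$.

\begin{lemma}\label{wedge}
For symmetric $M,M'$, a random pair is degenerate with probability at most $L^{-11}$. Among $m\ge L^{26}d$ independent pairs, with probability at least $1-e^{-L}$, the fraction of degenerate pairs is at most $L^{-11}$ simultaneously for all symmetric $M,M'$.
\end{lemma}

The last two lemmas relate errors to distances between parameters.

\begin{lemma}\label{half}
If $v,v'$ are unit vectors and $|\theta|\le1/20$, the halfspaces $\{\langle v,x\rangle>\theta\}$ and $\{\langle v',x\rangle>\theta'\}$ differ on a set of probability at least $c\min\{1,|v-v'|+|\theta-\theta'|\}$.
\end{lemma}

\begin{lemma}\label{dist}
Let $M^*$ be normalized and $M$ symmetric.
\begin{enumerate}
\item[(a)] Suppose that $\|M-M^*\|\le r$ with $e^{-L/4}\le r\le L^{-6}$. Outside an event of probability $5e^{-L}$, every mistake of $M$ has $|q_{M^*}|\le L^5r$. Moreover, $\err(M)\le L^8r$.
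\item[(b)] If $\|M\|\le2$, the mistakes of $M$ whose pair is in $G(M^*)$ have probability at least $L^{-63}|M\wedge M^*|$.
\end{enumerate}
\end{lemma}

\subsection{Generalization of consistent metrics}

A metric is \emph{consistent} if it makes no mistake on the triplets of distinct examples of the sample. To analyze such metrics, we adapt the double sampling argument of \cite{BEHW}. The next lemma holds for any distribution.

\begin{lemma}\label{sym}
Consider a family of sets of triplets with VC dimension $V\ge1$, and let $\nu=C(V\ln n+\ln(1/\delta))$ with $n\ge3$. Call a set \emph{rich} if, with probability at least $1/2$, it contains at least $\nu$ disjoint triplets of an IID sample of size $n$. Then, with probability at least $1-\delta$, every rich set of the family contains a triplet of the sample.
\end{lemma}
\begin{proof}
If the sample $(s_i)$ misses a rich set, then with probability at least $1/2$ an independent sample $(s_i')$ has $\nu$ disjoint triplets in this set. Fix the $2n$ examples and exchange each $s_i$ with $s_i'$ independently with probability $1/2$. By Sauer's lemma, the family has at most $(8n^3+1)^V$ traces on the triplets of these examples. For each trace that has $\nu$ disjoint triplets in the second sample after some exchanges, fix such triplets. They use distinct indices $i$, so they fall in the first sample independently, each with probability $1/8$. The failure probability is therefore at most $2(8n^3+1)^Ve^{-\nu/8}\le\delta$.
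\end{proof}

\begin{theorem}\label{cons}
Let $\mu$ be log-concave, and let $\mathcal M$ be a set of nonzero PSD matrices whose predictions form a class of VC dimension at most $V$, with $V\ge1$. Put $L=C_0\ln(dn/\delta)$. If $n\ge L^{157}V$, then with probability at least $1-\delta$, every consistent $M\in\mathcal M$ satisfies
\[
\err(M)\le L^{75}\,\frac{V}{n^3}.
\]
\end{theorem}
\begin{proof}
We may assume that $\mu$ is isotropic and that all matrices are normalized. Let $r=L^{66}V/n^3$. By Lemma~\ref{sym} and Lemma~\ref{dist}(a), it suffices to show that the set of mistakes of $M$ is rich whenever $\alpha=|M\wedge M^*|\ge r$.

The convex combination $M'=M^*+(r/\alpha)(M-M^*)$ satisfies $|M'\wedge M^*|=r$ and $\|M'-M^*\|\le2r$, and its mistakes are mistakes of $M$. Let $\tau=2L^5r$, and let $F$ be the set of mistakes of $M'$ with pair in $G(M^*)$ and $|q_{M^*}|\le\tau$. By Lemma~\ref{dist}, $\Pr(F)\ge L^{-64}r$.

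The conditional probability of $F$ given any two of $x,y,z$ has second moment at most $CL^{16}\tau^2$. Given $(y,z)$, this follows from Lemma~\ref{good}(i) and Proposition~\ref{facts}(a). Given $(x,y)$ or $(x,z)$, it follows from Lemma~\ref{good}(ii). By Jensen's inequality, the bound also holds given only one of $x,y,z$.

Split the sample into three blocks of size $\lfloor n/3\rfloor$, one for each position in a triplet. Let $Z$ count the resulting triplets that lie in $F$, and let $B$ count the ordered pairs of distinct such triplets that share an example. Then
\[
\E Z\ge cn^3L^{-64}r=cL^2V,\qquad \E B\le Cn^5L^{16}\tau^2\le\frac{CL^{156}V}{n}\,\E Z\le\frac CL\,\E Z,
\]
and $\mathrm{Var}\,Z\le\E Z+\E B$. By the inequalities of Chebyshev and Markov, $Z-B\ge\E Z/4\ge\nu$ with probability at least $1/2$. Deleting the overlapping triplets leaves at least $Z-B$ disjoint mistakes of $M$.
\end{proof}

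\subsection{Learning from selected triplets}

For general metrics, Theorem~\ref{cons} requires about $d^2$ examples and the exact labels of all triplets. Our main result removes these restrictions.

\begin{theorem}\label{opt}
Let $\epsilon\in(0,1)$ and $L=C_0\kappa^{-1}\ln(d/\epsilon)$. There is an algorithm that knows only $d,\epsilon,\kappa$ and, for every log-concave $\mu$ and every target $M^*$, uses at most
\[
L^C\big(d+(d^2/\epsilon)^{1/3}\big)\ \text{ examples}\qquad\text{and}\qquad L^Cd^2\ \text{ labels},
\]
and returns a PSD matrix $\widehat M$ such that $\err(\widehat M)\le\epsilon$ with probability at least $9/10$. It runs in polynomial time apart from $L^Cd$ empirical risk minimizations over halfspaces of $\R^d$. These are linear programs when $\kappa=1$.
\end{theorem}

The algorithm first centers and whitens the data using $\lceil L^4d\rceil$ examples. By Proposition~\ref{facts}(d) and Chebyshev's inequality for the mean, this makes $\mu$ nearly isotropic with probability at least $0.99$. We assume this from now on, and normalize $M^*$ in the new coordinates. All sample sizes and inverse accuracies below are at most $L^C(d/\epsilon)^2\le e^{L/100}$, so union bounds over events of probability $e^{-L}$ are harmless. The algorithm then computes a rough estimate and refines it repeatedly, using fresh examples each time.

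\begin{lemma}[Initialization]\label{init}
With $L^Cd$ examples and $L^Cd^2$ labels, one can compute a normalized $M_0$ such that $\|M_0-M^*\|\le L^{-128}$ with probability at least $0.98$.
\end{lemma}

The proof is in Appendix~\ref{appinit}. This is the only step that uses empirical risk minimization.

\begin{lemma}[Refinement]\label{refine}
Let $\epsilon L^{-8}\le r\le L^{-128}$ and let a normalized $M_0$ with $\|M_0-M^*\|\le r$ be given. With $L^C(d+(d^2/r)^{1/3})$ examples and $L^Cd^2$ labels in expectation, one can compute a normalized matrix that is within $r/2$ of $M^*$ with probability at least $1-L^{-2}$.
\end{lemma}

We first describe the procedure. Its parameters are
\begin{gather*}
\tau=L^{13}r,\qquad t=L^{-71}r,\qquad R=L^4r,\qquad m=\big\lceil L^{26}\max\{d,(d^2/\tau)^{1/3}\}\big\rceil,\\
D=\min\{m,\lfloor L^{-115}/\tau\rfloor\},\qquad N=mD,\qquad h=\lceil L^{216}N\tau\rceil .
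\end{gather*}
We have $D\ge1$, and $mN\tau$ equals $\min\{m^3\tau,m^2\}$ up to a factor $L^C$. It follows that $h\le L^C(1+d^2/m)$ and
\begin{equation}\label{par}
L^{-C}d^2\le mNt\le L^Cd^2,\qquad h\le L^Cd,\qquad \min\{m,hd^2\}\le L^Cd^2 .
\end{equation}

\begin{enumerate}
\item \emph{Pool.} Draw $y_1,\dots,y_m,z_1,\dots,z_m$. Let $\mathcal P$ be the union of the $D$ matchings $\{(y_j,z_{j+s})\}_{j=1}^m$, $0\le s<D$, with indices modulo $m$. It contains $N$ pairs. Equip the symmetric matrices with the Euclidean norm
\[
\|A\|_\star^2=\|A\|^2+\frac1{m^2}\sum_{j,k=1}^m\big(\beta_A(y_j,z_k)^2+|A(y_j-z_k)|^2\big),
\]
and let $\mathcal K=\{M:\|M-M_0\|_\star\le R\}$.
\item \emph{Selection.} A pair $e\in\mathcal P$ is \emph{tied} at $x$ if $|q_{M_0}(x,e)|\le\tau$. Let $T(x)$ be the set of tied pairs that share no example with another tied pair. If more than $h$ pairs are tied, or if $|x|>L^2\sqrt d$, put $T(x)=\emptyset$ instead.
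\item \emph{Updates.} Start from $M_1=M_0$. For $i=1,\dots,n'$, draw an anchor $x_i$ and request the labels $\ell_e$ of the triplets $(x_i,e)$ with $e$ in
\[
S_i=\{e\in T(x_i):|q_{M_i}(x_i,e)|<t|M_iu|\}.
\]
Let $g_i$ be the matrix such that $\langle g_i,A\rangle_\star=\sum_{e\in S_i}\ell_e\,q_A(x_i,e)$ for all symmetric $A$. Let $M_{i+1}$ be the $\|\cdot\|_\star$-projection of $M_i+\gamma g_i$ onto $\mathcal K$.
\item \emph{Output.} Average $M_1,\dots,M_{n'}$, take the positive part and normalize it.
\end{enumerate}
The values of $n'$ and $\gamma$ are fixed at the end of the proof.

\begin{proof}[Proof of Lemma~\ref{refine}]
Every set $S$ of disjoint pairs of $\mathcal P$ satisfies
\begin{equation}\label{match}
\sum_{e\in S}\big(\beta_A(e)^2+|Au|^2\big)\le2m\|A\|_\star^2 .
\end{equation}
Indeed, the summand is $|\phi(y)-\phi(z)|^2$ with $\phi(v)=(v^TAv,Av)$. If $\bar\phi$ is the mean of the $\phi(y_j)$, the sum is at most $2\sum_j|\phi(y_j)-\bar\phi|^2+2\sum_k|\phi(z_k)-\bar\phi|^2$, which equals $(2/m)\sum_{j,k}|\phi(y_j)-\phi(z_k)|^2$.

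\emph{Step 1: properties of the pool.} Let $G=G(M_0)$. We claim that with probability at least $1-CL^{-3}$:
\begin{enumerate}
\item[(P1)] $M^*\in\mathcal K$, every pair has $|M_0u|\le2L^2$, and every pool example has norm at most $L^2\sqrt d$;
\item[(P2)] at least $L^{-10}N/2$ pairs of $\mathcal P$ are in $G$, and for every symmetric $M$ at most $L^{-11}N$ are degenerate for $(M,M^*)$;
\item[(P3)] for every $k$, any sum of $k$ distinct pool examples with arbitrary signs has norm at most $L^2(\sqrt{kd}+k)$;
\item[(P4)] $\sum_{e\in\mathcal P\cap G}\Pr_x(e\text{ is tied at }x,\ e\notin T(x))\le L^{-12}Nt$.
\end{enumerate}
Property (P1) follows from \eqref{tail}. Each matching consists of $m$ independent pairs, so (P2) follows from Hoeffding's inequality and Lemma~\ref{wedge}. Property (P3) is proved in Appendix~\ref{appsum}.

For (P4), fix the indices of a pair $e\in\mathcal P$ and take probabilities over both the pool and $x$. By Lemma~\ref{good}(ii), the probability that $e$ is in $G$, is tied, and overlaps another tied pair is at most $2DL^{16}\tau^2\le2L^{-99}\tau$. Next, let $p(x)$ be the probability that a random pair is tied at $x$, and $p_G(x)$ the probability that it is tied and in $G$. Lemma~\ref{good} gives $\E p\le L^2\tau$ and, after Jensen's inequality in $y$, $\E p_G^2\le L^{16}\tau^2$. Given $x$, the pairs disjoint from $e$ are independent of $e$. By the inequalities of Markov and Cauchy--Schwarz, the probability that $e$ is in $G$ and tied while $h$ of these other pairs are tied is at most
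\[
\E\big[p_G\min\{1,Np/h\}\big]\le(\E p_G^2)^{1/2}(N\E p/h)^{1/2}\le L^9\tau\sqrt{N\tau/h}\le L^{-99}\tau .
\]
Finally, $|x|>L^2\sqrt d$ has probability at most $e^{-L}$. The sum in (P4) thus has expectation at most $4L^{-99}N\tau=4L^{-15}Nt$, and Markov's inequality completes the claim. We now condition on a pool satisfying (P1)--(P4).

\emph{Step 2: the updates point towards the target.} Fix the current iterate $M=M_i\in\mathcal K$, drop the index $i$, and put $A=M-M_0$ and $\alpha(M)=|M\wedge M^*|$. Call a pair of $\mathcal P$ \emph{useful} if it is in $G$, is not degenerate for $(M,M^*)$, and satisfies $\beta_A(e)^2+|Au|^2\le(L^{10}r)^2$. By \eqref{match}, the last condition fails for at most $2L^{-12}N$ pairs. By (P2), at least $L^{-11}N$ pairs are useful.

For a useful pair, $L^{-9}\le|Mu|\le3L^2$ and the bisector of $M$ is within $1/50$ of the origin. In a plane containing $Mu$ and $M^*u$, take orthonormal coordinates $(\xi_1,\xi_2)$ with the first axis along $Mu$. The condition $|q_M|<t|Mu|$ confines $\xi_1$ to an interval of length $t$. For fixed $\xi_1$, the function $q_{M^*}$ is affine in $\xi_2$, with slope of absolute value $2|Mu\wedge M^*u|/|Mu|$. On at least half of the interval $|\xi_2|\le1/20$, $|q_{M^*}|$ is at least $1/40$ of this slope. By Proposition~\ref{facts}(a), with probability at least $ct$,
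\[
|q_M(x,e)|<t|Mu|\quad\text{and}\quad|q_{M^*}(x,e)|\ge L^{-51}\alpha(M).
\]
On this event, except with probability $e^{-L}$, we have $|q_{M_0}|\le3L^2t+L^{10}r+2L^{12}r\le\tau$ by \eqref{tail}, so $e$ is tied. It then belongs to $S$ unless it is missing from $T(x)$, which is controlled by (P4). Every requested label satisfies $\E[\ell_eq_{M^*}\mid x]\ge\kappa|q_{M^*}|\ge0$, and $\kappa\ge1/L$. Therefore
\[
\E\langle g,M^*\rangle_\star\ge\kappa L^{-51}\alpha(M)\,N\big(cL^{-11}t-e^{-L}-L^{-12}t\big)\ge L^{-64}Nt\,\alpha(M).
\]
On the other hand, each pair of $\mathcal P$ is in $S$ with probability at most $Ct$. The average of $|Mu|$ over $\mathcal P$ is at most $3L^2$ by (P1) and \eqref{match}. Hence $\E|\langle g,M\rangle_\star|\le L^3Nt^2$, and
\begin{equation}\label{drift}
\E\langle g,M^*-M\rangle_\star\ge Nt\big(L^{-64}\alpha(M)-L^3t\big).
\end{equation}

\emph{Step 3: the updates are small.} The set $S$ consists of $k\le h$ disjoint pairs. For any symmetric $A$ with $\|A\|_\star\le1$, \eqref{match}, (P1) and (P3) give
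\begin{align*}
|\langle g,A\rangle_\star|&\le\sum_{e\in S}|\beta_A(e)|+2|x|\,\Big|\sum_{e\in S}\ell_eu\Big|\\
&\le\min\{\sqrt{2mk},\,2L^4dk\}+2L^4\sqrt d\,(\sqrt{2kd}+2k).
\end{align*}
By \eqref{par}, $\|g\|_\star^2\le L^Cd^2k$. The bound is linear in $k$, as it would be for orthogonal constraints. Since $\E k\le CNt$, we get $\E\|g\|_\star^2\le\sigma^2:=L^{C_1}d^2Nt$ for an absolute constant $C_1$.

\emph{Step 4: conclusion.} Take $\gamma=R/(\sigma\sqrt{n'})$. Because $M^*\in\mathcal K$,
\[
\|M_{i+1}-M^*\|_\star^2\le\|M_i-M^*\|_\star^2-2\gamma\langle g_i,M^*-M_i\rangle_\star+\gamma^2\|g_i\|_\star^2 .
\]
Summing gives $\sum_i\E\langle g_i,M^*-M_i\rangle_\star\le R\sigma\sqrt{n'}$. The function $\alpha$ is the distance to the line spanned by $M^*$, so it is convex. By \eqref{drift}, the average iterate $\overline M$ satisfies
\[
\E\,\alpha(\overline M)\le L^{67}t+L^{68}r\sqrt{\frac{L^{C_1}d^2}{n'Nt}} .
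\]
By \eqref{par}, this is at most $2L^{-4}r$ when $n'=\lceil L^{C_2}m\rceil$ for a large enough absolute constant $C_2$. Thus $\alpha(\overline M)\le r/L$ with probability at least $1-2L^{-3}$. Since $\|\overline M-M^*\|\le2R$, the matrix $\overline M$ is then within $r/L$ of $aM^*$ for some $a\ge1/2$. Taking the positive part does not increase this distance, so the output is within $4r/L\le r/2$ of $M^*$. The procedure draws $2m+n'$ examples and requests at most $Cn'Nt\le L^Cd^2$ labels in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opt}]
Apply Lemma~\ref{init}, and then Lemma~\ref{refine} until $r\le\epsilon L^{-8}$. This takes at most $L$ rounds, which fail with total probability at most $1/L$. Lemma~\ref{dist}(a) gives error at most $\epsilon$. Stopping when the number of labels exceeds $100$ times the bound on its expectation adds at most $0.01$ to the failure probability.
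\end{proof}

\section{Necessity of the Bounds}\label{nec}

We now show that Theorem~\ref{opt} is optimal up to logarithmic factors for each log-concave distribution separately. This holds even if the labels are exact, the learner knows $\mu$, and it may output any classifier of triplets.

\begin{theorem}\label{low}
Let $\mu$ be log-concave, $L=C_0\ln d$ and $\epsilon\le L^{-65}$. Suppose that a learner uses $n$ examples and at most $b$ labels, and has error at most $\epsilon$ with probability at least $1/2$ for every target. Then
\[
n\ge L^{-22}\max\{d,(d^2/\epsilon)^{1/3}\}\qquad\text{and}\qquad b\ge d^2/4 .
\]
If the learner is given $T$ independent labeled triplets instead, then $T\ge L^{-65}d^2/\epsilon$.
\end{theorem}
\begin{proof}
Assume that $\mu$ is isotropic and let $p=d(d-1)/2\ge d^2/4$. For $a\in[-1,1]^p$, let $A_a$ be the symmetric matrix with zero diagonal and off-diagonal entries $a$. For uniform $a$, its expected operator norm is at most $C\sqrt d$ \cite{Ve}. Hence, for an absolute constant $C_3$, the operator norm is at most $C_3\sqrt d$ on a set $\Omega$ of volume at least $2^{p-1}\ge1$. For $a\in\Omega$, the matrix
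\[
M_a=I/\sqrt d+A_a/(C_3d)
\]
is PSD with norm between $1$ and $\sqrt2$. Since $A_a$ is orthogonal to $I$, we have $|M_a\wedge M_{a'}|\ge\|M_a-M_{a'}\|$.

Let $\rho=L^{64}\epsilon\le1/L$. A ball of radius $\rho\sqrt p$ in $\R^p$ has volume at most $(5\rho)^p$, so $\Omega$ contains at least $(5\rho)^{-p}$ points at mutual distance at least $\rho\sqrt p$. By Lemma~\ref{dist}(b), the corresponding targets disagree pairwise with probability at least $cL^{-63}\rho>2\epsilon$. An output can therefore be successful for at most one of them.

Suppose that, once the examples and the learner's random choices are fixed, it can observe at most $\Gamma$ label sequences as $a$ varies. Averaging over the targets gives $\Gamma\ge(5\rho)^{-p}/2\ge(10\rho)^{-p}$. We use three values of $\Gamma$.

First, $q_{M_a}$ is affine in $a$, so $T$ triplets have at most $(e(T+p)/p)^p$ labelings. This gives $T\ge cp/\rho\ge L^{-65}d^2/\epsilon$, and $n$ examples have $T\le n^3$ triplets. Second, the labels are almost surely determined by one ranking of the sample per anchor, so we may take $\Gamma=n^{n^2}$. Thus $n^2\ln n\ge p$, which implies $n\ge d/L$. Third, we may take $\Gamma=2^b$, which gives $b\ge p$.
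\end{proof}

Together with Theorem~\ref{opt}, this determines the sample complexity.

\begin{corollary}
Fix $\kappa>0$. For every log-concave $\mu$ and $\epsilon\le(C_0\ln d)^{-65}$, the number of examples needed to learn a Mahalanobis distance with error $\epsilon$ is $\widetilde\Theta(d+(d^2/\epsilon)^{1/3})$.
\end{corollary}

Some assumption on $\mu$ is necessary. The next result explains why distribution-free analyses cannot detect the cubic rate.

\begin{proposition}\label{free}
For $\epsilon\le1/130$ there is a finitely supported distribution on $\R^d$ under which reaching error $\epsilon$ with probability $9/10$ for every target requires $cd^2/\epsilon$ examples, even if all triplets are labeled exactly.
\end{proposition}
\begin{proof}
Let $p=d(d+1)/2-1$. Choose generic unit vectors $v_0,\dots,v_p$, so that the $v_iv_i^T$ form a basis of the symmetric matrices and the distances $|v_i-v_j|$ are distinct and different from $1$. For $s\in\{\pm1\}^p$, define $M_s$ by $v_0^TM_sv_0=1$ and $v_i^TM_sv_i=1+is_i\zeta$. For small $\zeta>0$, $M_s$ is PSD, and the label of a triplet of points of $\{0,v_0,\dots,v_p\}$ depends only on the signs $s_i$ of the points it contains.

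Let $\omega=65\epsilon$. Give mass $(1-\omega)/2$ to each of $0$ and $v_0$, and mass $\omega/p$ to each other $v_i$. The triplet $(0,v_0,v_i)$ has label $s_i$ and probability at least $\omega/(16p)$. If $n\le p/(100\omega)$, at least half of $v_1,\dots,v_p$ are unseen with probability $0.98$. For uniform $s$, the learner is wrong on at least half of the unseen signs with probability at least $1/2$. Its error is then at least $\omega/64>\epsilon$.
\end{proof}

\section{Examples of Metric Learning Formulations}\label{ex}

Theorem~\ref{cons} does not depend on how the metric is computed. We illustrate it on the hard-margin form of the triplet methods of \cite{SJ,YHC}, whose soft-margin form is analyzed in \cite{BH}:
\begin{equation}\label{hard}
\min_{M\succeq0}\ \mathrm{Reg}(M)\quad\text{subject to}\quad q_M(x,y,z)\ge1\ \text{ for all triplets labeled }+1 .
\end{equation}
We assume that $\mu$ is log-concave and that the labels are exact. Almost surely, a large multiple of $M^*$ is then feasible, and every feasible matrix is consistent. The statements below hold with high probability.

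\begin{example}[Arbitrary regularizer]
Since $q_M$ is linear in $M$, we may take $V=d(d+1)/2$. For any regularizer, including the Frobenius norm and the LogDet divergence, a solution of \eqref{hard} has error $\widetilde O(d^2/n^3)$ once $n\ge L^Cd^2$.
\end{example}

\begin{example}[$\ell_1$ and $\ell_{2,1}$ norms]
Counting supports gives $V=O(s\ln d)$ for matrices with $s$ nonzero entries, and $V=O(k^2+k\ln d)$ for matrices with $k$ nonzero rows. A solution with $s$ nonzero entries has error $\widetilde O(s/n^3)$ once $n\ge L^Cs$. A solution with $k$ nonzero rows has error $\widetilde O(k^2/n^3)$ once $n\ge L^Ck^2$.
\end{example}

\begin{example}[Trace norm]
A PSD matrix of rank $k$ can be written $UU^T$, where $U$ has $kd$ entries, so $V=O(kd)$ \cite{GJ}. A solution of rank $k$ has error $\widetilde O(kd/n^3)$ once $n\ge L^Ckd$.
\end{example}

By a union bound, $s$ and $k$ may be read from the solution after training.

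\section{Discussion}\label{disc}

The robustness bounds of \cite{BH} apply to any distribution with bounded support and to arbitrary class labels. Our assumptions are different and in most respects stronger. In return, we obtain a polynomial dependence on $d$, the rate $n^{-3}$ and matching lower bounds. Proposition~\ref{free} shows that this rate is unavailable without an assumption on the distribution.

Sample complexity bounds for independent pairs or triplets are given in \cite{VB,AAEFY}. The closest work on triplets from a common pool is that of Jain, Mason and Nowak \cite{JMN}. They fix the examples, sample triplets among them, and bound the error in terms of the number of labels. Their recovery bound assumes a known smooth link function and needs a number of labels polynomial in the inverse accuracy. Olson et al.\ \cite{OZDS} study triplets among $n$ individuals under a Bradley--Terry link. With a smooth link, label frequencies reveal the size of the distance differences. In our model only their signs can be relied on, and the accuracy depends on the near ties that the sample contains. Kumar and Dasgupta \cite{KD} learn a Mahalanobis distance from $\widetilde O(d^2)$ exact comparisons between points that the learner constructs. Theorem~\ref{opt} reaches this label complexity with noisy comparisons among the fewest possible random examples, up to logarithms. In ordinal embedding \cite{AC}, the positions of the points are unknown, so the number of parameters grows with $n$.

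Several of our tools are borrowed. Querying in a shrinking band comes from margin-based active learning \cite{BL,YZ}. The use of a narrow band to obtain a positive drift under Massart noise, and its combination with a regret bound, follow \cite{DKTZ,ZL}. Those results concern independent labeled points. The additions needed here are Lemmas~\ref{good} and~\ref{wedge}, the selection of disjoint pairs, and the norm adapted to the pool. The selection rule resembles the semi-hard triplet mining used in practice \cite{SKP}.

The results have limitations. The powers of $L$ are very large, so the bounds identify rates and do not give usable numerical guarantees. With noise, we have not made the initialization computationally efficient. Finally, the labels are assumed to come from a target metric. Triplets derived from a finite set $Y$ of classes carry at most $n\log_2|Y|$ bits and are not covered.

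\section{Conclusion}\label{conc}

We determined, up to logarithmic factors, the numbers of examples and labels needed to learn a Mahalanobis distance from comparisons under any log-concave distribution. Once the sample size exceeds the dimension by a polylogarithmic factor, its dependent triplets are essentially as informative as independent ones, and a small selected subset of them is enough.

Two questions remain open. The first is whether every consistent metric attains the optimal rate when $n$ lies between $d$ and $d^2$. The second is whether pairs labeled by a distance threshold give the rate $d^2/n^2$. Such labels are not halfspaces in either example, so Lemma~\ref{good} would need a replacement.

\appendix

\section{Proofs of the Geometric Lemmas}\label{appgeo}

We use two small-ball estimates. Let $A\ne0$ be a matrix and $v$ a vector. Let $M$ be normalized with largest eigenvalue $\lambda_1$, and let $\lambda=(1-\lambda_1^2)^{1/2}$ be its distance to the matrices of rank one. Then
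\begin{equation}\label{ball}
\Pr(|Ax-v|\le s)\le Cs/\|A\|,\qquad\Pr(|Mx-v|\le s)\le Cs^2/\lambda .
\end{equation}
To prove the second, take independent standard Gaussian vectors $g,g'$. We have $\E|Mg\wedge Mg'|^2=1-\mathrm{tr}M^4\ge\lambda^2$. By Proposition~\ref{facts}(b), $|Mg\wedge Mg'|\ge c\lambda$ with probability at least $0.9$. If $|Mx-v|\le s$, then with probability at least $1/2$ over $g,g'$ this holds together with $|\langle g,Mx-v\rangle|\le3s$ and $|\langle g',Mx-v\rangle|\le3s$. For fixed $g,g'$, these three conditions hold with probability at most $Cs^2/\lambda$ over $x$, by Proposition~\ref{facts}(a). Fubini's theorem concludes. The first estimate follows in the same way from one Gaussian vector and $\E|A^Tg|^2=\|A\|^2$. Integrating it gives, for $\|A\|\le1$ and $e^{-L}\le\tau\le1$,
\begin{equation}\label{inv}
\E\min\{1,\tau/|Ax-v|\}\le CL\tau/\|A\| .
\end{equation}

\subsection{Proof of Lemma~\ref{good}}

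Given the pair, $|q_M|\le\tau$ has probability at most $C\min\{1,\tau/|Mu|\}$. Hence \eqref{inv} gives $\Pr(|q_M|\le\tau)\le L^2\tau$. To construct $G(M)$, we distinguish two cases.

\emph{Case $\lambda\ge L^{-6}$.} Let $s=L^{-8}$ and $G(M)=\{|\beta_M|\le s/50,\ |Mu|\ge s\}$, so that (i) holds. By Proposition~\ref{facts}(c), $y^TMy$ lies in a fixed interval of length $4\sqrt L$ with probability at least $3/4$. Cut it into at most $L/s$ intervals of length at most $s/50$. By Cauchy--Schwarz, $y^TMy$ and $z^TMz$ fall in the same one with probability at least $cL^{-9}$. By \eqref{ball}, $\Pr(|Mu|<s)\le CL^{-10}$. Thus $G(M)$ has probability at least $L^{-10}$.

Fix a pair in $G(M)$ and let $P$ be the orthogonal projection onto $(Mu)^\perp$. Given $w$, Proposition~\ref{facts}(a) bounds the probability in (ii) by
\[
C(\tau/s)\min\{1,\tau/|PM(y-w)|\}.
\]
Since $M-PM$ has rank at most one, $\|PM\|\ge\lambda$. By \eqref{inv}, the average over $w$ is at most $CL\tau^2/(s\lambda)\le L^{16}\tau^2$.

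\emph{Case $\lambda<L^{-6}$.} Rotate the coordinates so that $M=\lambda_1e_1e_1^T+A$, with $\|A\|=\lambda$ and $\lambda_1\ge0.9$. Put $a=1/100$ and $a_0=\E x^TAx$. Let $G(M)$ consist of the pairs whose first coordinates satisfy $y_1\in[a,2a]$ and $z_1\in[-2a,-a]$, and such that $|Av|\le L^{-4}$ and $|v^TAv-a_0|\le L^{-3}$ for $v=y,z$. It has probability at least $c$, by Proposition~\ref{facts}(a) and \eqref{tail}. For such a pair, $|Mu|\ge\lambda_1u_1\ge a$ and
\[
|\beta_M|\le\lambda_1u_1|y_1+z_1|+2L^{-3}\le2a|Mu|,
\]
which is (i).

For (ii), fix a pair in $G(M)$ and write
\[
f_x(w)=(x-w)^TM(x-w)=\lambda_1(x_1-w_1)^2+x^TAx+a_0+\Delta_x(w),
\]
where $\Delta_x(w)=w^TAw-a_0-2\langle Ax,w\rangle$. By \eqref{tail}, outside a set of anchors of probability $3e^{-L}$, we have $|Ax|\le L^{-4}$ and $|\Delta_x(y)|,|\Delta_x(z)|\le1/L$. Fix such an anchor with $|q_M(x,y,z)|\le\tau$. Then $\lambda_1u_1|2x_1-y_1-z_1|\le3/L$, so $|x_1|\le a$ and $y_1-x_1\ge3a/4$.

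With probability at least $c$ over $w$, we have $|w_1-x_1|\le a/4$ and $|\Delta_x(w)|\le1/L$, and therefore $f_x(w)\le f_x(y)-a^2/4$. Since $f_x$ is convex, the distribution function $\Phi$ of $f_x(w)$ is log-concave. The concave function $\ln\Phi$ is nonpositive, and it is at least $\ln c$ at $f_x(y)-a^2/4$. Its slope to the right of $f_x(y)-a^2/8$ is therefore at most $C$, and so is that of $\Phi$. Hence $\Pr_w(|f_x(w)-f_x(y)|\le2\tau)\le C\tau$. As $\Pr_x(|q_M(x,y,z)|\le\tau)\le C\tau$, the probability in (ii) is at most $C\tau^2+3e^{-L}\le L^{16}\tau^2$. \qed

\subsection{Proof of Lemma~\ref{wedge}}

Suppose first that $\mu$ is isotropic. In the exterior square of $\R^d$,
\[
Mu\wedge M'u=My\wedge M'y+Mz\wedge M'z-(My\wedge M'z+Mz\wedge M'y).
\]
The bracket has mean zero given $y$ and given $z$, so it is uncorrelated with the other two terms. Moreover,
\begin{align*}
\E|My\wedge M'z|^2&=\|M\|^2\|M'\|^2-\|MM'\|^2,\\
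\E\langle My\wedge M'z,\,Mz\wedge M'y\rangle&=\|MM'\|^2-\langle M,M'\rangle^2 .
\end{align*}
Hence $\E|Mu\wedge M'u|^2\ge2|M\wedge M'|^2$. If $\mu$ is nearly isotropic with covariance $\Sigma$, note that $u$ is translation invariant and apply this to $\Sigma^{1/2}M\Sigma^{1/2}$ and $\Sigma^{1/2}M'\Sigma^{1/2}$. This gives the same inequality without the factor $2$.

Let $\alpha=|M\wedge M'|$, which we may assume positive, and let $\theta=L^{-48}$. For independent standard Gaussian vectors $g,g'$, put
\[
W=\langle g,Mu\rangle\langle g',M'u\rangle-\langle g',Mu\rangle\langle g,M'u\rangle .
\]
Then $\E[W^2\mid u]=2|Mu\wedge M'u|^2$. Since $W$ has degree $4$ in the log-concave vector $(u,g,g')$, Proposition~\ref{facts}(b) gives $\Pr(|W|\le2\theta\alpha)\le CL^{-12}$. For a degenerate pair, Chebyshev's inequality shows that $|W|\le2\theta\alpha$ with probability at least $1/2$ over $g,g'$. So, for any distribution $Q$ on pairs,
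\[
Q(\text{degenerate})\le2\,\E_{g,g'}\,Q(|W|\le2\theta\alpha).
\]
Taking $Q=\mu^2$ proves the first claim. For fixed $g,g'$, the event on the right has the form $|\langle a_1,u\rangle\langle a_2,u\rangle-\langle a_3,u\rangle\langle a_4,u\rangle|\le s$. These events are defined by two quadratic inequalities in $4d+1$ parameters, so they have VC dimension $O(d)$ \cite{GJ}. By the VC inequality, their empirical frequencies are uniformly within $L^{-12}$ of their probabilities. Taking for $Q$ the empirical distribution proves the second claim. \qed

\subsection{Proof of Lemma~\ref{half}}

By Proposition~\ref{facts}(a), it suffices to bound the area of disagreement in the disc of radius $1/10$ of a plane containing $v$ and $v'$. Let $J$ be the segment of length $1/10$ centered at $\theta v$ on the first boundary. Let $\rho$ be the maximum on $J$ of $|f|$, where $f=\langle v',\cdot\rangle-\theta'$. On a quarter of $J$ we have $|f|\ge\rho/2$. The sign of $f$ is constant within distance $\min\{\rho/2,1/50\}$ of these points, while the first halfspace changes sides. The area is thus at least $c\min\{1,\rho\}$. On the other hand, evaluating $f$ at the ends of $J$ shows that $(v',\theta')$ is within $C\rho$ of $(v,\theta)$ or of $-(v,\theta)$. In the second case with $\rho$ small, the area is at least $c$. \qed

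\subsection{Proof of Lemma~\ref{dist}}

(a) By \eqref{tail}, $|q_{M-M^*}|\le(2L^3+4L^4)r\le L^5r$ outside an event of probability $5e^{-L}$. A mistake requires $|q_{M^*}|\le|q_{M-M^*}|$. Lemma~\ref{good} then gives $\err(M)\le L^7r+5e^{-L}\le L^8r$.

(b) By Lemmas~\ref{good} and~\ref{wedge} and \eqref{tail}, with probability at least $L^{-10}/2$ a pair is in $G(M^*)$, is not degenerate for $(M,M^*)$, and has $|Mu|,|M^*u|\le4L^2$. The unit normals of its two bisectors then differ by at least $cL^{-52}|M\wedge M^*|$. Lemma~\ref{half} concludes. \qed

\section{Proof of Lemma~\ref{init} (Initialization)}\label{appinit}

Let $\zeta=L^{-186}$. Draw $m=\lceil L^{26}d\rceil$ independent pairs $(y_i,z_i)$ and $\lceil L^4d/\zeta^2\rceil$ anchors, and request all the corresponding labels. For each $i$, compute a halfspace $\{\langle v_i,x\rangle>\theta_i\}$, $|v_i|=1$, that minimizes the empirical error over the anchors. The true halfspace, whose normal is $v_i^*=M^*u_i/|M^*u_i|$, is the Bayes classifier. The excess risk of another halfspace is at least $\kappa$ times their probability of disagreement. By the VC inequality, all $m$ disagreements are at most $\zeta$, except with probability $me^{-L}$.

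Let $J=\{i:|\theta_i|\le1/20\}$. By Lemma~\ref{half}, $J$ contains every index whose pair is in $G(M^*)$, and $|v_i-v_i^*|\le C\zeta$ for all $i\in J$. Define the seminorm
\[
Q(A)=\Big(\frac1m\sum_{i\in J}|v_i\wedge Au_i|^2\Big)^{1/2},
\]
and define $Q^*$ in the same way with $v_i^*$. Let $\widehat A$ minimize $Q$ over the symmetric matrices of norm $1$. This is an eigenvector computation.

By Proposition~\ref{facts}(d), with probability at least $0.99$ we have $m^{-1}\sum_i|Au_i|^2\le C\|A\|^2$ for all $A$. Then $|Q(A)-Q^*(A)|\le C\zeta\|A\|$. Since $Q^*(M^*)=0$, it follows that $Q^*(\widehat A)\le C\zeta$.

By Hoeffding's inequality, Lemma~\ref{wedge} and \eqref{tail}, except with probability $Cme^{-L}$, at least $L^{-11}m$ pairs are in $G(M^*)$, are not degenerate for $(\widehat A,M^*)$, and have $|M^*u_i|\le2L^2$. Hence $Q^*(\widehat A)\ge L^{-56}|\widehat A\wedge M^*|$, and one of $\pm\widehat A$ is within $CL^{-130}$ of $M^*$. It is the one whose positive part has the larger norm. Normalizing this positive part gives $M_0$. \qed

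\section{Proof of Property (P3)}\label{appsum}

We follow the decoupling argument of \cite{ALPT}. Let $a_k$ be the largest norm of a signed sum of at most $k$ distinct pool examples. Consider such a sum $\sum_is_iv_i$. Averaging over a random partition of its terms shows that it can be written $U+U'$ with
\[
|U+U'|^2\le\sum_i|v_i|^2+4\langle U,U'\rangle .
\]
For fixed indices, signs and partition, condition on $U'\neq0$. Then $\langle U,U'/|U'|\rangle$ is a sum of at most $k$ independent variables $\xi$ with $\E e^{|\xi|/C}\le e$, by Proposition~\ref{facts}(b). It exceeds $Ck(L+1)$ with probability at most $e^{-kL}$. There are at most $(8m+1)^k$ choices of indices, signs and partition. Except with probability $Cme^{-L}$, we thus have $a_k^2\le kL^4d+CkLa_k$ for all $k$, where we also used \eqref{tail}. This gives $a_k\le L^2(\sqrt{kd}+k)$. \qed

\end{document}
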